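# First-Order Separation of Languages Recognizable by Event-Recording Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greybox learner of Majumdar, Mukherjee and Raskin stores its knowledge in a three-valued automaton over region words, and then looks for an event-recording automaton that fits it. We ask when a formula fits it instead, and which constants that formula needs. We show that the existence of a fitting first-order sentence with arbitrary rational distance constraints is decidable. Although the data involve only integer constraints, the sentence may have to use fractions. Over $k$ events, multiples of $1/d$ always suffice if and only if $\operatorname{lcm}(1,\dots,k-1)$ divides $d$.

## 1 Introduction

Learned specifications are meant to be read. This is one reason why Majumdar, Mukherjee and Raskin [1] chose event-recording automata (ERA) [2] as the target of their learning algorithm. Their learner maintains a three-valued automaton (3DFA) $D$ that labels region words with "accept", "reject" or "don't care". The first two labels define disjoint timed languages $L^+$ and $L^-$, and the learner extracts a small automaton that separates them.

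Requirements are often written in temporal logic, so one may want to extract a formula $\varphi$ instead. We say that $\varphi$ *fits* $D$ if
$$L^+\subseteq L(\varphi)\qquad\text{and}\qquad L^-\cap L(\varphi)=\emptyset .$$
The greybox approach relies on an alphabet of regions known in advance, given by the events $\Sigma$ and the integers up to $K$. Both $L^+$ and $L^-$ are unions of region words, and an automaton can separate them without looking inside a region. Is the same true of a formula?

It is not. Consider words that repeat $abc$, with each event exactly one time unit after the event two positions earlier. The delays alternate between some $\theta$ and $1-\theta$. First-order logic cannot count modulo two, but the test "the delay is below $1/2$" marks every other position, unless $\theta=1/2$. Integer constraints cannot exclude $\theta=1/2$. They can, however, force $\theta$ to change once, and then one of the two parts of the word reveals the parity of its length.

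So the search for a formula cannot stay within the given alphabet. Moreover, the same phenomenon could occur again inside any finer alphabet, and it is not clear that refinement can ever stop.

**Technical contribution.** Let $k=|\Sigma|$ and $\lambda=\operatorname{lcm}(1,\dots,k-1)$. We prove that if any first-order sentence with rational distance constraints fits $D$, then one fits that only compares event-recording clocks with multiples of $1/\lambda$ in $[0,K]$. Hence the existence of a fitting sentence is decidable (Theorem 10). Counter-free ERA gain no further separating power from arbitrary guards on bounded clock values, including irrational or non-linear ones. The denominator is optimal: for each $k$, a single 3DFA admits a sentence with denominator $d$ exactly when $\lambda$ divides $d$ (Theorem 11).

The proof rests on a trade-off. A loop that multiplies the required denominator by $r$ also divides by $r$ the number of timestamps that must be carried across it.

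**Related works.** The learner of [1] adapts the separation algorithm of Chen et al. [3]; see [4] for recent work on learning untimed separators. First-order separation of regular languages is decidable by Henckell's theorem [5, 6, 7].

D'Souza [8], D'Souza and Tabareau [9], and Chevalier et al. [10] relate event-recording and input-determined automata to logics whose metric atoms are the guards themselves. Together with Henckell's theorem, their translations decide separation once a finite set of guards is fixed. This is the closest earlier work that we know. We fix neither the granularity nor the maximal constant, and our sentences may compare the timestamps of any two positions.

Clemente et al. [11] decide separation by deterministic timed automata with a given number of clocks. Hunter et al. [12] show that rational constants make metric temporal logic (MTL) expressively complete over the reals. There, fractions help a temporal logic match first-order logic. Here, they increase the separating power of first-order logic itself. Akshay et al. [13] express realizability of timing constraints in monadic second-order logic, whereas Section 3 defines a particular realization in first-order logic.

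We borrow several tools: regions [14] and their determinism for ERA [15], reparametrizations of time [16], critical cycles from max-plus algebra [17], and the use of convexity to study timed cycles [18].

## 2 Preliminaries and notations

Fix an alphabet $\Sigma$ with $k\ge2$ letters and an integer $K\ge1$.

**Timed words and region words.** A timed word is a sequence $w=(\sigma_1,t_1)\cdots(\sigma_n,t_n)$ with $0=t_0\le t_1\le\dots\le t_n$. Each letter $x$ names a clock. At position $j$ this clock shows $t_j-t_i$, where $i$ is the last earlier position carrying $x$, or $0$ if there is none.

The *$d$-intervals* are the singletons $\{c/d\}\subseteq[0,K]$ with $c\in\mathbb N$, the open intervals between consecutive ones, and $(K,\infty)$. A letter of $\Gamma_d$ consists of an event and a $d$-interval $I_x$ for each clock $x$. Every timed word determines a region word $\mathsf{rw}_d(w)\in\Gamma_d^*$. The words obtained in this way are *consistent*. The alphabet of [1] is $\Gamma_1$, and every letter of $\Gamma_d$ coarsens to a letter of $\Gamma_1$.

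**3DFA.** A 3DFA $D$ is a complete deterministic automaton over $\Gamma_1$ whose states are labelled $+$, $-$ or $?$. We write $L^+$ and $L^-$ for the sets of timed words $w$ such that $\mathsf{rw}_1(w)$ leads to a state labelled $+$ and $-$, respectively. Any two disjoint languages of ERA with constants in $\{0,\dots,K\}$ arise in this way.

**Logic.** $\mathrm{FO}[<]$ is first-order logic on untimed words. We write $u\equiv_q v$ if $u$ and $v$ satisfy the same sentences of quantifier rank $q$. This is a congruence of finite index, and $u^n\equiv_q u^{n+1}$ for $n\ge2^q$.

A deterministic finite automaton is *counter-free* if, for every state $s$ and word $u$, the sequence $s\cdot u^n$ is eventually constant or eventually undefined. Counter-free automata, $\mathrm{FO}[<]$ and LTL define the same languages [19].

The logic $\mathrm{FO}_d$ speaks about the positions $0,\dots,n$ of a timed word. It has the order, the letter predicates, and atoms $t_j-t_i\sim c$ for $i\le j$, where ${\sim}\in\{<,=,>\}$ and $c\in\frac1d\mathbb N$. There is no bound on $c$. Pointwise MTL with past operators and such constants translates into $\mathrm{FO}_d$, and it can express LTL over $\Gamma_d$.

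**Observations.** An *observation with bound $K$* is any map $o$ from $\Sigma\times([0,K]\cup\{\infty\})^\Sigma$ to a finite set. Applying it at each position of $w$, with clock values above $K$ replaced by $\infty$, gives a word $o(w)$. For example, $\mathsf{rw}_d$ is an observation.

We say that $o$ *separates* $D$ if some $\mathrm{FO}[<]$ sentence holds on all of $o(L^+)$ and on none of $o(L^-)$. Equivalently, a counter-free ERA whose guards are the classes of $o$ fits $D$.

**Configurations and regions.** A *configuration* is a vector $p\in\mathbb R^X$, where $\emptyset\ne X\subseteq\Sigma$ and $\max p-\min p\le K$. It lists the reset times of the clocks whose values are at most $K$. The current time is $\max p$.

A *step* $(\sigma,t)$, with $t\ge\max p$, reads the value $t-p_x$ for $x\in X$, and a value above $K$ for the other clocks. It then sets $p_\sigma$ to $t$ and deletes the coordinates smaller than $t-K$. A *run* is a sequence of steps. Timed words are the runs from $0\in\mathbb R^\Sigma$. Translating a run in time does not change its observation.

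Two configurations over $X$ lie in the same *$d$-region* if their differences $p_x-p_y$ compare in the same way with all multiples of $1/d$. The initial region $\rho_0$ consists of the constant vectors in $\mathbb R^\Sigma$. Let $H_d$ be the group of increasing bijections of $\mathbb R$ that commute with $t\mapsto t+1/d$. It acts coordinatewise.

**Lemma 1.**
1. *$H_d$ is transitive on each $d$-region, and it maps steps to steps reading the same letter of $\Gamma_d$.*
2. *All steps that start in a $d$-region $\rho$ and read $a\in\Gamma_d$ end in the same region, written $\rho\cdot a$.*
3. *If $\rho\cdot uu$ is defined, then it equals $\rho\cdot u$.*

*Proof.* (1) If $p,p'$ lie in one region, the map $p_x+j/d\mapsto p'_x+j/d$, for $j\in\mathbb Z$, is well defined and increasing. Extend it piecewise linearly. The claim about steps holds because $H_d$ preserves comparisons of differences with multiples of $1/d$.

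(2) The letter determines the new set of coordinates. Each new difference is either an old difference or, up to sign, a clock value whose bounded interval is given by the letter.

(3) The last letter of $u$ determines the set of coordinates. Take $x,y$ in this set. If neither event occurs in $u$, then reading $u$ preserves $p_x-p_y$. Otherwise, the class of $p_x-p_y$ is given by the last letter of $u$ whose event is $x$ or $y$. ∎

In particular, $u$ is consistent exactly when $\rho_0\cdot u$ is defined.

**Zones.** A *$g$-zone* is a set defined by finitely many inequalities $y-x\le c$ or $y-x<c$, with $c\in\frac1g\mathbb Z$. It is convex and invariant under $H_g$, hence under translations. We view each inequality as an edge $x\to y$ of weight $c$. We write $RR'$ for the left-to-right composition of relations, and $\overline R$ for topological closure. We use two standard facts.

- **(Z1)** The projection of a satisfiable system is defined by summing the inequalities along paths between the retained variables. Thus $g$-zones are closed under intersection, projection and composition.
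- **(Z2)** The closure of a nonempty zone is obtained by making all its inequalities weak. Thus closure commutes with these three operations whenever the result is nonempty.

## 3 From metric sentences to region words

A sentence can measure distances above $K$, and distances to events that no clock remembers. We remove both abilities by choosing timestamps carefully.

**Lemma 2.** *Every consistent $u\in\Gamma_d^*$ has a realization $w_u$, with $\mathsf{rw}_d(w_u)=u$, such that each atom $t_j-t_i\sim c$ of $\mathrm{FO}_d$ on $w_u$ is expressed by an $\mathrm{FO}[<]$ formula on $u$ that does not depend on $u$.*

*Proof.* After scaling time and $K$, we may assume that $d=1$.

**The realization.** Suppose the first $j-1$ steps have led to $p\in\mathbb R^X$. By Lemma 1, the admissible values of $t_j$ form a nonempty interval $\bigcap_{x\in X}(p_x+I_x)$. Its infimum is $p_y+b$ for some $y\in X$ and some integer $0\le b\le K$. Put
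$$t_j=\begin{cases}p_y+b&\text{if the infimum is attained,}\\ p_y+b+2^{-j}&\text{otherwise.}\end{cases}$$
All earlier timestamps are multiples of $2^{1-j}$, so this value is admissible. We choose $y$ to be the first suitable letter in a fixed order. Then $y$, $b$ and the case that applies depend only on the region of $p$ and the letter read.

**Following an instant.** For a configuration $p$ and a real $\theta\le\max p+c$, define the *profile*
$$f(x,m)=\operatorname{sign}(p_x+m-\theta)\qquad(x\in X,\ m\in\mathbb N).$$
It equals $1$ for $m>K+c$, so there are finitely many profiles.

Take $\theta=t_i+c$ and a step $j>i$ with event $\sigma$. The entries of the surviving clocks other than $\sigma$ do not change. The new $f(\sigma,m)$ is the old $f(y,m+b)$, except that $0$ becomes $1$ in the second case above. Indeed, $p_y+b+m-\theta$ is a multiple of $2^{1-j}$, so a negative value stays negative after adding $2^{-j}$.

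This rule defines a finite deterministic automaton on the pairs (region, profile) that come from some $(p,\theta)$. These pairs are closed under the rule, as one sees by replacing $2^{-j}$ with a small enough positive number. The rule is monotone for the pointwise order on profiles.

**Counter-freeness.** The profiles that occur with a given region form a chain: by Lemma 1(1) we can fix $p$ and vary only $\theta$. Suppose a word $v$ can be read twice from a pair. By Lemma 1(3), the region is fixed after the first copy of $v$. From then on, $v$ acts as a monotone map on a finite chain, and every orbit of such a map is eventually constant.

So this automaton and the region automaton are both counter-free. Hence $\mathrm{FO}[<]$ can determine the region at position $i$, which gives the profile of $t_i+c$ there, and then the pair reached at position $j$. That pair gives the sign of $t_j-t_i-c$. ∎

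**Proposition 3.** *Some $\mathrm{FO}_d$ sentence fits $D$ if and only if $\mathsf{rw}_d$ separates $D$.*

*Proof.* If $u\in\mathsf{rw}_d(L^\pm)$, then $w_u\in L^\pm$. So substituting the formulas of Lemma 2 into a fitting sentence gives a separator of the region words. The extra position $0$ is removed by case distinction. Conversely, the letter of $\Gamma_d$ read at a position is definable in $\mathrm{FO}_d$. ∎

## 4 The separation procedure

It remains to bound $d$. We will show that an obstruction to separation over $\Gamma_\lambda$ is an obstruction for every observation.

### 4.1 Tame zones

Let $R\subseteq\mathbb R^X\times\mathbb R^{X'}$ be a nonempty zone of pairs of configurations. A *presentation* of $R$ is a factorization $\overline R=Z_1\cdots Z_m$ into closed zones $Z_i\subseteq\mathbb R^{Y_{i-1}}\times\mathbb R^{Y_i}$, with $Y_0=X$ and $Y_m=X'$. The sets $Y_i$ are its *layers*. Inner layers may be empty.

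A closed $1$-zone of pairs $(p,p')\in\mathbb R^\Sigma\times\mathbb R^\Sigma$ is *elementary* if, for some $\sigma$, it is given by the equalities $p'_x=p_x$ for $x\ne\sigma$ and by inequalities involving only $p$ and $p'_\sigma$.

For $1\le s\le k-1$, put
$$\lambda(s)=\operatorname{lcm}\bigl(1,\dots,\lfloor (k-1)/s\rfloor\bigr).$$
Thus $\lambda(k-1)=1$ and $\lambda(1)=\lambda$, and $\lambda(s)$ divides $\lambda(s')$ for $s'\le s$. Moreover,
$$r\,\lambda(s)\ \text{ divides }\ \lambda(\lfloor s/r\rfloor)\qquad(1\le r\le s),\tag{1}$$
because $js\le k-1$ implies $rj\lfloor s/r\rfloor\le k-1$.

**Definition 4 (Tameness).** $R$ is *tame* if it has a presentation of one of two types.

- **(a)** For some $1\le s\le k-1$, some layer has at most $s$ elements, and $R$ and all $Z_i$ are $\lambda(s)$-zones.
- **(b)** $R$ is a $1$-zone and all $Z_i$ are elementary.

Every tame zone is a $\lambda$-zone.

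**Lemma 5.** *A nonempty composition of tame zones is tame. For $u\in\Gamma_1^*$ and $X\subseteq\Sigma$, the set $R_u$ of pairs of endpoints of runs that start over $X$ and read $u$ is tame if it is nonempty.*

*Proof.* By (Z2), presentations can be concatenated. If a factor has type (a), use the smallest $s$ that occurs. Otherwise the result has type (b).

If $|u|\le1$, then $R_u$ is a $1$-zone. Its closure is elementary when both sets of coordinates are $\Sigma$. Otherwise it has type (a) with $s=k-1$. Longer words follow by composition. ∎

### 4.2 Iterating a tame zone

For $R\subseteq\mathbb R^X\times\mathbb R^X$, write $p\to_n p'$ if $(p,p'+c)\in R^n$ for some real $c$. This relation is unaffected by translating either argument.

**Lemma 6.** *Let $R\subseteq\mathbb R^X\times\mathbb R^X$ be tame. Let $\rho$ be a nonempty $\lambda$-zone of configurations, each of which has an $R$-successor and an $R$-predecessor in $\rho$. For every large enough $n$ and every $T\ge1$, there is a tame zone $R^\sharp$ that meets $\rho\times\rho$ and has the following property. For each $(p,p')\in R^\sharp$ there are $p=p_0,p_1,\dots,p_T=p'$ with*
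$$p_i\to_n p_j\quad\text{for all } i<j.$$

*Proof.* Fix a presentation as in Definition 4. Put $g=\lambda(s)$, taking $s=k-1$ for type (b).

**The constraint graph.** Let $G$ be the graph of the inequalities of the presentation, with $Y_m$ identified with $Y_0$. An edge $x\to y$ has *shift* $[y\in Y_m]-[x\in Y_m]$, computed before the identification. Cycles are always simple.

Chaining infinitely many copies of the presentation in both directions gives the *unrolling* of $G$. Its edges join equal or adjacent layers. A cycle of shift $a\ne0$ lifts to $|a|$ disjoint bi-infinite paths. Each of them meets every layer, and shifting by one copy permutes them cyclically.

For $\tau\in\mathbb R$, the *$\tau$-weight* of an edge is its weight minus $\tau$ times its shift. A *potential* is a vector $z$ such that $z_y-z_x$ is at most the $\tau$-weight of each edge $x\to y$. The restrictions of potentials to $Y_0$ are exactly the vectors $p$ with $(p,p+\tau)\in\overline R$. So the set $J$ of those $\tau$ that admit a potential depends only on $\overline R$. Also, $\tau\in J$ exactly when no cycle has negative $\tau$-weight.

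There is a bi-infinite $R$-path $(p^i)$ in $\rho$, so the unrolled system has a solution. Hence cycles of shift $0$ have nonnegative weight. Now iterate a cycle of weight $c$ and shift $a\neq0$, and recall that the coordinates of a configuration differ by at most $K$. As $i\to+\infty$, we get $\limsup(\max p^i)/i\le c/a$ if $a>0$, and $\liminf(\max p^i)/i\ge c/a$ if $a<0$. Therefore
$$J=\Bigl[\max_{a<0}c/a,\ \min_{a>0}c/a\Bigr]$$
is a nonempty, possibly unbounded, interval.

For $\tau\in J$, call a cycle *critical* if it has $\tau$-weight $0$ and nonzero shift. We will use the following fact.

> $(*)$ For large $n$, every walk of shift $\pm n$ either visits a critical cycle or has $\tau$-weight greater than $2K$.

Indeed, the walk decomposes into a simple path and cycles, and the number of cycles of nonzero shift tends to infinity with $n$. If none is critical, each of them contributes at least a fixed positive amount. The other cycles contribute at least $0$.

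**Case 1: $J$ has an interior point $\tau$.** Build the graph from the inequalities of $R$ itself, remembering which are strict. This does not change $J$. As $\tau$ is interior, there is no critical cycle.

Let $p,p'\in\rho$ with $\max p=\max p'$. We check with (Z1) that $(p,p'+n\tau)\in R^n$ for large $n$. The inequalities between initial variables hold because $p$ starts an $R$-path of length $n$. Those between final variables hold because $p'+n\tau$ ends one. The others hold by $(*)$.

So $p\to_n p'$ for all $p,p'\in\rho$, and we take $R^\sharp=\rho\times\rho$. It has a presentation with an empty layer, so it is tame with $s=1$.

**Case 2: $J=\{\tau\}$.** Now there are critical cycles of both positive and negative shift. Let $r$ be the denominator of the rational number $g\tau$. Weights lie in $\frac1g\mathbb Z$, so $r$ divides the shift of every critical cycle. Define the $gr$-zone
$$A=\{(p,p'):(p,p'+\tau)\in R\}.$$

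**The first step** is to count critical cycles. Choose a maximal family of vertex-disjoint critical cycles, say $e\ge1$ of them, and a vertex on each, $c_1,\dots,c_e$. They lift to at least $er$ disjoint paths, so every layer has at least $er$ elements. We claim that
$$er\le s,\qquad\text{or else the type is (b), } r=1\text{ and }e=k.\tag{2}$$
If $er>s$, the type is (b) and $er=k$. Then there are exactly $k$ paths, each with exactly one vertex in every layer. They therefore match adjacent layers perfectly. In an elementary zone, the only neighbour of $p'_x$ in the previous layer is $p_x$, for every $x\ne\sigma$. So the matching is the identity, and each path stays on one letter. Shifting by one copy then fixes each path. Hence the cycles have shift $\pm1$ and $r=1$, which proves (2).

By (1) and (2), $gr$ divides $\lambda$.

**The second step** shows that only the values at $c_1,\dots,c_e$ must be carried along. Let $P$ be the set of pairs $(z|_{Y_0},z'|_{Y_0})$, where $z,z'$ are potentials that agree on $c_1,\dots,c_e$. It is a composition of two closed $gr$-zones through a layer of size $e$. We claim that
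$$P\subseteq\overline A^{\,n}\quad\text{for all large }n.\tag{3}$$
Potentials satisfy the inequalities of a critical cycle with equality. By maximality of our family, $z$ and $z'$ therefore agree on every critical cycle. In particular they agree somewhere in $Y_0$, so $|z'_y-z_x|\le2K$ for $x,y\in Y_0$.

Apply (Z1). Inequalities between two variables at the same end hold because $z$ and $z'$ are potentials. A path from an initial variable $x$ to a final variable $y$ gives a walk of shift $n$. By $(*)$, either its $\tau$-weight exceeds $2K$, or it visits a vertex $c$ with $z_c=z'_c$. In the latter case its $\tau$-weight is at least
$$(z_c-z_x)+(z'_y-z'_c)=z'_y-z_x.$$
Paths in the other direction are symmetric. This proves (3).

**The third step** finds points of $\rho$ joined by paths of every large length. Let $B=A\cap(\rho\times\rho)$. Every $B$-path extends to a bi-infinite one $(p^i)$. Take critical cycles of shifts $a>0$ and $-b<0$, through $x\in Y_0$ and $y\in Y_0$ respectively. They give $p^{i+a}_x\le p^i_x$ and $p^{i+b}_y\ge p^i_y$. So if $ab$ divides $n$, all differences of coordinates in $B^n$ are at most $2K$. There are finitely many such $\lambda$-zones. Hence some power $B^h$, with $h$ a multiple of $ab$, is idempotent.

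The nonempty convex relations $B_j=B^{h+j}$, for $j\in\mathbb Z/h\mathbb Z$, satisfy $B_jB_l=B_{j+l}$. Since $B_0=B_0B_0$, we can repeatedly insert intermediate points to obtain
$$v_0,\ v_1,\ v_2,\ \dots,\ v_\infty,\ v_{\infty+1},$$
each $B_0$-related to all later ones. For $i\le\infty$ and $j\in\mathbb Z/h\mathbb Z$, choose $v_{i,j}$ with $(v_i,v_{i,j})\in B_j$ and $(v_{i,j},v_{i+1})\in B_{-j}$. Put
$$m_i=\frac1h\sum_j v_{i,j}\in\rho.$$
For $i<i'$ we have $(v_{i,j},v_{i',j+l})\in B_{-j}B_0B_{j+l}=B_l$. Averaging over $j$ gives $(m_i,m_{i'})\in B_l$ for every $l$. Therefore
$$(m_i,m_{i'})\in A^n\qquad(i<i'\le\infty,\ n\ge h).\tag{4}$$

The sequence $(m_i)$ is bounded; let $m$ be a limit point. The pairs $(m_0,m)$, $(m,m)$ and $(m,m_\infty)$ lie in $\overline A^{\,n}$ for all $n\ge h$. Take an $\overline A$-path $m=f_0,f_1,\dots,f_h=m$. For each $j$, both $(m_0,f_j)$ and $(f_j,m_\infty)$ lie in $\overline A^{\,2h}$. By convexity, the average $f$ of $f_0,\dots,f_{h-1}$ satisfies
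$$(f,f)\in\overline A,\qquad (m_0,f),\,(f,m_\infty)\in\overline A^{\,N}\quad\text{for all }N\ge2h.\tag{5}$$

**In the final step**, fix $N\ge2h$ with $P\subseteq\overline A^{\,N}$, and let $n\ge3N$. Define
$$W=\overline A^{\,N}P\,\overline A^{\,N},\qquad U=\{(p_0,p_T):\exists p_1,\dots,p_{T-1}\ \forall i<j,\ (p_i,p_j)\in A^n\}.$$
Both are $gr$-zones. Both contain $(m_0,m_\infty)$, by (5) and (4) respectively.

By (Z2), $\overline U$ is defined like $U$, with $\overline A$ in place of $A$. Suppose $(p,p')\in W$ is witnessed by $(v,v')\in P$. Since $(v,v)\in\overline A$, $(v,v')\in\overline A^{\,N}$ and $n\ge3N$, the sequence $p,v,\dots,v,p'$ shows that $(p,p')\in\overline U$. Thus $W\subseteq\overline U$, and (Z2) gives $\overline{U\cap W}=W$. Put
$$R^\sharp=\{(p,p'+2N\tau):(p,p')\in U\cap W\}.$$
This $gr$-zone meets $\rho\times\rho$, and the definition of $U$ provides the required sequences. Its closure is $\overline R^{\,N}P\,\overline R^{\,N}$.

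If $er\le s$, this gives a presentation with a layer of size $e\le\lfloor s/r\rfloor$. By (1), $R^\sharp$ has type (a). Otherwise, by (2), $gr=1$ and the chosen cycles cover $G$. Then $P$ is the identity on a closed $1$-zone, so it is elementary, and $R^\sharp$ has type (b). ∎

### 4.3 Building indistinguishable timed words

For a subset $S$ of a finite monoid, choose $\omega\ge1$ such that $S^\omega$ is idempotent under the product of sets. Put $S^\sharp=\bigcup_{n\ge\omega}S^n$. This does not depend on $\omega$, and $SS^\sharp=S^\sharp S=S^\sharp$.

**Theorem 7 (Henckell [5]; see [6, 7]).** *Let $\alpha:\Gamma^*\to M$ be a morphism into a finite monoid. Let $\mathrm{Sat}(\alpha)$ be the least family of subsets of $M$ that contains all $\{\alpha(u)\}$ and is closed under products and $S\mapsto S^\sharp$. Then $\alpha^{-1}(F^+)$ and $\alpha^{-1}(F^-)$ are separable in $\mathrm{FO}[<]$ if and only if no member of $\mathrm{Sat}(\alpha)$ meets both $F^+$ and $F^-$.*

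Let $\mu:\Gamma_1^*\to M$ be the transition morphism of $D$. We extend it to $\Gamma_d^*$ by coarsening, and to runs through the region words they read.

Fix an observation $o$ with bound $K$ and a rank $q$. A zone $R$ *supports* $S\subseteq M$ if each $(p,p')\in R$ has a $\equiv_q$-class $C$ with the following property: every element of $S$ is the image under $\mu$ of a run from $p$ to a translate of $p'$ whose observation lies in $C$.

The zone $R_u$ supports $\{\mu(u)\}$. If $R$ supports $S$ and $R'$ supports $S'$, then $RR'$ supports $SS'$, because runs can be translated and concatenated.

**Lemma 8.** *If $R$ and $\rho$ are as in Lemma 6 and $R$ supports $S$, then some tame zone supports $S^\sharp$ and meets $\rho\times\rho$.*

*Proof.* Take $n>\omega$ large enough for Lemma 6, with $n\equiv1\pmod\omega$. By Ramsey's theorem, choose $T$ such that every colouring of the pairs in $\{0,\dots,T\}$ by $\equiv_q$-classes has a monochromatic set of size $2^q+\omega+1$. Let $R^\sharp$ be given by Lemma 6, and take the sequence $p_0,\dots,p_T$ for one of its pairs.

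The zone $R^n$ supports $S^n=S^{\omega+1}$. Colour each pair $i<j$ with a class witnessing this for $p_i\to_np_j$, and take a monochromatic set, of colour $C$.

For every $l$ with $2^q\le l\le2^q+\omega$, we can go from its first to its last element in exactly $l$ hops inside it. The resulting runs realize all of $S^{\omega+l}$. Their observations lie in the class of $C^l$, which does not depend on $l$. Together these runs realize $S^\sharp$. Adding a hop from $p_0$ and a hop to $p_T$, where needed, leaves the set $S^\sharp$ unchanged. ∎

**Proposition 9.** *If some observation with bound $K$ separates $D$, then $\mathsf{rw}_\lambda$ does.*

*Proof.* For $u\in\Gamma_\lambda^*$, let $\eta(u)$ be the partial map $\rho\mapsto\rho\cdot u$ on $\lambda$-regions. The morphism $\alpha=(\mu,\eta)$ recognizes both $\mathsf{rw}_\lambda(L^+)$ and $\mathsf{rw}_\lambda(L^-)$. Fix $o$ and $q$. We prove the following by induction.

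> Every member of $\mathrm{Sat}(\alpha)$ has the form $S\times\{f\}$. Whenever $f(\rho)$ is defined, some tame zone supports $S$ and meets $\rho\times f(\rho)$.

**Singletons.** Apply Lemma 5 to the coarsening of $u$.

**Products.** Suppose the tame zones $R$ and $R'$ meet $\rho\times\rho'$ and $\rho'\times\rho''$. Both are invariant under $H_\lambda$, which is transitive on $\rho'$. So $RR'$ meets $\rho\times\rho''$. It is tame and supports the product.

**Iteration.** By Lemma 1(3), $(S\times\{f\})^\sharp=S^\sharp\times\{f^2\}$. If $f^2(\rho)$ is defined, then $f$ fixes $\rho'=f(\rho)$. By induction, a tame zone supporting $S$ meets $\rho'\times\rho'$. By $H_\lambda$-invariance, every point of $\rho'$ has a successor and a predecessor in $\rho'$ for this zone. Lemma 8 gives a tame zone that supports $S^\sharp$ and meets $\rho'\times\rho'$. Compose it on the left with the zone for $\rho\times\rho'$, and use $SS^\sharp=S^\sharp$.

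Now suppose that $\mathsf{rw}_\lambda$ does not separate $D$. Theorem 7 gives $S\times\{f\}\in\mathrm{Sat}(\alpha)$ such that $f(\rho_0)$ is defined, and $S$ has elements leading $D$ to the labels $+$ and $-$. The supporting zone has a pair starting in $\rho_0$, and we translate its first component to $0$. We obtain $w^+\in L^+$ and $w^-\in L^-$ with $o(w^+)\equiv_q o(w^-)$. Since $q$ was arbitrary, $o$ does not separate $D$. ∎

### 4.4 Correctness of the procedure

**Theorem 10.** *For a 3DFA $D$ over $k$ events and $\lambda=\operatorname{lcm}(1,\dots,k-1)$, the following are equivalent.*
1. *For some $d$, an $\mathrm{FO}_d$ sentence fits $D$.*
2. *Some observation, with any integer bound $K'\ge K$, separates $D$.*
3. *An $\mathrm{FO}_\lambda$ sentence fits $D$.*
4. *An LTL formula over $\Gamma_\lambda$, or equivalently a counter-free automaton over $\Gamma_\lambda$, fits $D$.*

*These conditions are decidable, and a fitting formula can be computed when they hold.*

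*Proof.* Proposition 3 gives (1)⇒(2) and (3)⇔(4), and (3)⇒(1) is immediate. For (2)⇒(3), view $D$ as a 3DFA with maximal constant $K'$, and apply Propositions 9 and 3 with that constant.

To decide (4), compute the morphism $\alpha$ of Proposition 9 and the finite family $\mathrm{Sat}(\alpha)$, and apply Theorem 7. If the answer is positive, enumerate LTL formulas until one separates the two regular languages $\mathsf{rw}_\lambda(L^\pm)$. ∎

Since MTL with past and rational constants lies between (4) and (1), the theorem also decides whether such an MTL formula fits $D$.

## 5 Examples and optimality

We now develop the example of the introduction.

**Theorem 11.** *For every $k\ge2$, there is a 3DFA over $k$ events, with $K=1$, that is fitted by an $\mathrm{FO}_d$ sentence if and only if $\lambda$ divides $d$.*

*Proof.* Write $\Sigma=\{a_0,\dots,a_{k-1}\}$. Let $r$ be a power of a prime $\pi$, with $2\le r\le k-1$. For positive multiples $m,n$ of $r+1$, let $W_r(m,n)$ consist of the timed words of length $m+r+n$ such that:

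- position $j$ carries $a_{j\bmod(r+1)}$, and $t_j>t_{j-1}$;
- $t_j-t_{j-r}>1$ if $m<j\le m+r$ and $\pi$ divides $j-m$;
- $t_j-t_{j-r}=1$ for all other $j\ge r$.

Let $L_r^+$ be the union of these sets for $m\equiv n\equiv0\pmod r$, and $L_r^-$ the union for $m\equiv n\equiv1\pmod r$. Put $L^\pm=\bigcup_rL_r^\pm$.

At position $j$, the clocks $a_0,\dots,a_r$ show the distances to the previous $r+1$ positions. So these conditions can be checked by ERA with $K=1$. A word determines $r$, $m$ and $n$, so $L^+$ and $L^-$ are disjoint and come from a 3DFA.

**Sufficiency.** The set of letters used identifies $r$. It is therefore enough to separate $L_r^+$ from $L_r^-$ in $\mathrm{FO}_r$.

Call the first $m$ delays and the last $n$ delays the two *phases*. Their boundaries are definable from the first position with $t_j-t_{j-r}>1$, which is $m+\pi$. Each phase is $r$-periodic, and any $r$ consecutive delays in it sum to $1$. Mark a delay with $1$ if it is below $1/r$, and with $0$ otherwise. The marks of a phase are constant only if all its delays equal $1/r$.

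This cannot happen in both phases. If it happens in the first, then $t_{m+1}=t_m+1/r$ and $t_{m+r}>t_m+1$. The first delay of the second phase is then
$$t_{m+r+1}-t_{m+r}=t_{m+1}+1-t_{m+r}<1/r.$$

Consider the sentence "in each phase, the first $r$ marks equal the last $r$ marks". It holds on $L_r^+$. It fails on $L_r^-$, because rotation by one position changes every nonconstant word.

**Necessity.** If $\lambda$ does not divide $d$, then some prime power $r\le k-1$ does not divide $d$. Fix $0<\varepsilon<1/(rd)$, and define a word of $W_r(m,n)$ by
$$t_j=\begin{cases}j/r+\varepsilon&\text{if }j>m\text{ and }\pi\mid j-m,\\ j/r&\text{otherwise.}\end{cases}$$

Take a position $j$ outside $[1,r+1]$ and $[m+1,m+r+1]$, and let $1\le h\le r+1$. If $\pi\mid h$, then $t_j-t_{j-h}=h/r$. Otherwise $r\nmid hd$, so $h/r$ is at distance at least $1/(rd)$ from $\frac1d\mathbb Z$. In both cases, $t_j-t_{j-h}$ lies in the $d$-interval of $h/r$. The clocks of unused letters exceed $1$. So the letter of $\Gamma_d$ at position $j$ depends only on $j\bmod(r+1)$.

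For $m=n=(r+1)N$, the region word therefore has the form $v\,u^{N-1}v'u^{N-1}v''$, where $u,v,v',v''$ do not depend on $N$. If $r\mid N$, the values $N$ and $N+1$ give words of $L^+$ and $L^-$. For every $q$, their region words are $\equiv_q$-equivalent once $N$ is large. By Proposition 3, no $\mathrm{FO}_d$ sentence fits. ∎

This example leaves some consistent words unspecified, as the intermediate hypotheses of [1] may do. That feature is necessary.

**Proposition 12.** *If every timed word lies in $L^+\cup L^-$ and an $\mathrm{FO}_d$ sentence fits $D$, then an $\mathrm{FO}_1$ sentence fits $D$.*

*Proof.* Otherwise, by Proposition 3, the minimal automaton of $\mathsf{rw}_1(L^+)$ is not counter-free. So there are $v,u,v'$ such that $vu^nv'$ lies in this language for infinitely many $n$, and outside it for infinitely many $n$. By Lemma 1(3), these words are consistent for $n\ge1$, so the latter ones lie in $\mathsf{rw}_1(L^-)$.

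The $1$-region $\rho=\rho_0\cdot vu$ is fixed by $u$. By $H_1$-invariance, Lemma 8 applies to $R_u$ and $\rho$, with $o=\mathsf{rw}_d$ and any $q$. It gives a zone that supports $\{\mu(u)\}^\sharp$ and meets $\rho\times\rho$. Every point of $\rho$ is reached by $vu$ up to translation, and can read $v'$. So $L^+$ and $L^-$ contain words with $\equiv_q$-equivalent observations for every $q$. This contradicts Proposition 3. ∎

## 6 Discussions

A greybox learner that is to return formulas can still fix its alphabet before asking any query. It can build its 3DFA over $\Gamma_1$, provided that it searches for the formula over $\Gamma_\lambda$. This alphabet depends only on $\Sigma$ and $K$. Integers suffice for two events, halves are needed for three, and sixths for four.

We have not determined the exact complexity of the decision problem. Irrational constants are covered by Theorem 10 in guards, but not in first-order comparisons between arbitrary positions, since Lemma 2 uses a common denominator. Event-predicting clocks and infinite words also remain to be studied.
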